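\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FF}{\mathbb F}\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}\newcommand{\QQ}{\mathbb Q}
\newcommand{\aQ}{\widetilde{\mathrm Q}}\newcommand{\aSR}{\widetilde{\mathrm{SR}}}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Number of Values of Asymptotic Tensor Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bri\"et, Christandl, Leigh, Shpilka and Zuiddam proved that the asymptotic slice rank of complex three-tensors takes finitely many values below any bound $x$. They proved the same for asymptotic subrank and asymptotic slice rank over any finite set of coefficients.

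We determine how fast the number of values grows. For the complex asymptotic slice rank it is $\exp(x^{(1/6+o(1))x})$. The same estimate holds for the asymptotic subrank of tight tensors over any field. In both cases we also find, on this scale, how the values are distributed between consecutive integers and how long the largest gap is. For all three-tensors over a finite set of coefficients containing $0$ and $1$, both parameters take $\exp(x^{\Theta(x)})$ values, with a constant between $1/6$ and $2$. As an ingredient we show that the size beyond which every concise tensor with $c$ slices has maximal asymptotic subrank is $c^{c+O(1)}$.
\end{abstract}

\section{Introduction}

The asymptotic subrank $\aQ(T)$ and the asymptotic slice rank $\aSR(T)$ are the exponential growth rates of subrank and slice rank along the Kronecker powers of a tensor $T$. They control the slice rank method in combinatorics, barriers for matrix multiplication algorithms, and the distillation of multipartite entanglement. They need not be integers, and their first values on three-tensors are $0$, $1$, $1.88\ldots$, $2$, $2.68\ldots$

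Bri\"et, Christandl, Leigh, Shpilka and Zuiddam \cite{BCLSZ} showed, in several regimes, that this list has no accumulation points. Equivalently, only finitely many values lie below any given~$x$. Hence a bound on an asymptotic rank can always be rounded to the next value on the list. What rounding gains depends on a question that finiteness does not answer. How many values lie below $x$, and how far apart are they?

In this paper we replace finiteness by an asymptotic estimate, with matching upper and lower bounds for the complex asymptotic slice rank. The number of values is doubly exponential in $x\log x$. The values are also spread unevenly: they become denser on the approach to each large integer, and thin out abruptly after it.

All tensors have order three, and all logarithms are natural.

\subsubsection*{Previous work on the values of asymptotic ranks}

The first gaps were found in \cite{Str88,CD,CGZ,GZ}. Blatter, Draisma and Rupniewski showed that the values are well-ordered over finite fields \cite{BDR1} and countable over $\CC$ \cite{BDR2}. The discreteness theorems \cite[Theorems 1.3--1.6]{BCLSZ} cover both parameters over finite coefficient sets, $\aSR$ over $\CC$, both parameters on tight tensors, and $\aSR$ on oblique tensors. Later, the values of asymptotic tensor rank, and of each point of the asymptotic spectrum, were shown to be well-ordered over every field \cite{CHNVZ}. Entropy formulas for $\aSR$ appear in \cite{ST,CVZ} and, recently, in \cite{SDW,Barez,YG}.

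Tracking the constants in \cite{BCLSZ} bounds the number of values below $x$, over a finite coefficient set, by $\exp(x^{O(x^3)})$. Over $\CC$ that proof uses the finiteness of the number of moment polytopes in each format, and states no bound. In the other direction, \cite[Remark 4.3]{BCLSZ} uses the values $2\sqrt{n-1}$ to show that gaps near $x$ have length $O(1/x)$. We know of no earlier work that determines the rate of growth.

\subsubsection*{New results}
\begin{itemize}
\item We find the growth rate of the number of values, with the exact constant $1/6$, for complex, tight and oblique tensors. Over finite coefficient sets containing $0$ and $1$ we find it up to the constant.
\item In the first three regimes we find the local density of values and the length of the largest gap, again with exact constants.
\item We determine, up to a polynomial factor, when narrow tensors are forced to have maximal asymptotic subrank.
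\end{itemize}

\subsection{The counting function}

\begin{theorem}\label{th:main}
Let $\cW$ be the set of values of one of the following:
\begin{enumerate}
\item[\upshape(a)] the asymptotic slice rank on complex tensors;
\item[\upshape(b)] the asymptotic subrank on tight tensors over any field;
\item[\upshape(c)] the asymptotic slice rank on oblique tensors over any field.
\end{enumerate}
Then, as $x\to\infty$,
\[
\log\log|\cW\cap[0,x]|=\bigl(\tfrac16+o(1)\bigr)\,x\log x .
\]
\end{theorem}

\begin{theorem}\label{th:finite}
Let $\FF$ be a field and let $\{0,1\}\subseteq S\subseteq\FF$ be finite. Let $\cW$ be the set of values of $\aQ$, or of $\aSR$, on tensors with coefficients in $S$. Then
\[
\bigl(\tfrac16-o(1)\bigr)\,x\log x\le\log\log|\cW\cap[0,x]|\le(2+o(1))\,x\log x .
\]
\end{theorem}

These two theorems imply the four discreteness theorems quoted above. For $\aSR$ over a prime field $\FF_p$ the constant is again $1/6$ (Corollary~\ref{cor:prime}). That corollary uses the recent preprints \cite{SDW,YG}, and our other results do not. For $\aQ$ on all tensors over a finite field we do not determine the constant. We also do not settle whether $\aQ$ is discrete on all tensors over an infinite field.

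\subsection{Distribution of values between consecutive integers}

Theorem~\ref{th:main} follows from two local statements. Put $\varphi(t)=t\log t-t+1$. For $\delta\in[0,1]$ define $\tau(\delta)\ge1$ and $\kappa(\delta)$ by
\[
3\varphi(\tau(\delta))=\delta,\qquad \kappa(\delta)=\frac1{6\tau(\delta)} .
\]
The function $\kappa$ is continuous and decreases from $\kappa(0)=1/6$ to $\kappa(1)=0.0867\ldots$ In the next two theorems $c$ is an integer tending to infinity, and $o(1)$ is uniform in $\delta\in[0,1]$.

\begin{theorem}\label{th:upper}
The asymptotic slice rank of complex tensors takes at most $\exp(c^{(\kappa(\delta)+o(1))c})$ values in $[c-1,c-\delta]$.
\end{theorem}

\begin{theorem}\label{th:lower}
There is a tight tensor $T$ with coefficients in $\{0,1\}$ such that, over every field, $\aQ(T)=\aSR(T)$ and
\[
|\aQ(T)-(c-\delta)|\le\exp\bigl(-c^{(\kappa(\delta)-o(1))c}\bigr).
\]
\end{theorem}

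Each of these theorems shows that the function $\kappa$ in the other is optimal.

\begin{corollary}\label{cor:local}
Let $\cW$ be as in Theorem~\ref{th:main}. For fixed $0\le\delta<\delta'\le1$,
\[
|\cW\cap[c-\delta',c-\delta]|=\exp\bigl(c^{(\kappa(\delta)+o(1))c}\bigr).
\]
The largest gap between consecutive elements of $\cW\cap[c-1,c]$ is $\exp(-c^{(\kappa(1)+o(1))c})$.
\end{corollary}

The constant $1/6$ arises as follows. Apart from relatively few exceptions, a value near $c$ comes from a tensor whose three largest slices have ranks with product at most about $c^{c/2}$. We show that the value is then specified by about $c^{c/6}$ bits. Conversely, we use three slices of rank about $c^{c/6}$ to prescribe that many binary digits of the value.

\subsection{The threshold for narrow tensors}

Let $N(c)$ be the least integer such that every concise tensor in $\FF^c\otimes\FF^{n_2}\otimes\FF^{n_3}$ with $\max\{n_2,n_3\}>N(c)$ has asymptotic subrank $c$. Its existence is \cite[Theorem 1.10]{BCLSZ}, and the proof there gives $N(c)\le c^{(4+o(1))c}$.

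\begin{theorem}\label{th:narrow}
Over any field and for every $c\ge3$,
\[
(c-1)^{c-1}\le N(c)\le c(c-1)^{c-1}+c^2 .
\]
\end{theorem}

\subsection{Tensor preliminaries}

Let $T\in\FF^{n_1}\otimes\FF^{n_2}\otimes\FF^{n_3}$. Its \emph{subrank} $\mathrm Q(T)$ is the largest $r$ such that linear maps on the three legs send $T$ to $\sum_{i\le r}e_i\otimes e_i\otimes e_i$. Its \emph{slice rank} $\mathrm{SR}(T)$ is the least number of tensors, each with a flattening of rank one, that sum to $T$. We put $\aQ(T)=\lim_m\mathrm Q(T^{\boxtimes m})^{1/m}$ and $\aSR(T)=\liminf_m\mathrm{SR}(T^{\boxtimes m})^{1/m}$. Then $\aQ(T)\le\aSR(T)\le\min_\ell n_\ell$.

The tensor is \emph{concise} if its flattenings have ranks $n_1,n_2,n_3$. Every nonzero tensor has a concise subtensor with the same asymptotic ranks \cite[Lemma 1.15]{BCLSZ}. The \emph{slices} of $T$ are the matrices $T_i=(T_{ijk})_{j,k}$. We call $i$ a \emph{colour}, $j$ a \emph{row} and $k$ a \emph{column}.

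A set $\Phi\subseteq[n_1]\times[n_2]\times[n_3]$ is \emph{tight} if the three index sets have injective labellings by vectors in some $\ZZ^d$ that sum to zero on every triple of $\Phi$. (A generic projection reduces to $d=1$.) It is \emph{oblique} if it is an antichain for some ordering of the index sets. A tensor is tight or oblique if its support is so in some bases. For nonempty $\Phi$ define
\[
\val(\Phi)=\max_P\min_\ell e^{H(P_\ell)},
\]
where $P$ runs over probability distributions on $\Phi$, with marginals $P_1,P_2,P_3$. We write $H$ for both Shannon and von Neumann entropy. We use four known results.

\begin{enumerate}
\item[(F1)] Over any field, $\aSR(T)=\val(\supp T)$ if $\supp T$ is oblique \cite{ST}. If $\supp T$ is tight, then $\aQ(T)=\aSR(T)=\val(\supp T)$ \cite{Str91}, \cite[Theorem 5.9]{CVZ}.
\item[(F2)] For a nonzero complex tensor $T$,
\[
\log\aSR(T)=\min_\theta\max_\psi\sum_\ell\theta_\ell H(\rho_\ell)=\max_\psi\min_\ell H(\rho_\ell).
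\]
Here $\theta$ runs over probability vectors of length three, $\psi$ runs over unit vectors in the closure of the $\mathrm{GL}_{n_1}\times\mathrm{GL}_{n_2}\times\mathrm{GL}_{n_3}$-orbit of $T$, and $\rho_\ell$ are the reduced density matrices of $\psi$. The first equality is \cite[Corollary 5.7]{CVZ}. The second is the minimax theorem on the moment polytope, which is convex \cite{WDGC}.
\item[(F3)] A concise tensor has $\aQ(T)\ge(\min_\ell n_\ell)^{1/3}$ \cite[Theorem 1.8]{BCLSZ}.
\item[(F4)] $\aQ$ is invariant under field extension and does not increase under degeneration \cite{Str88}.
\end{enumerate}

Let $\cV$ be the set of asymptotic slice ranks of complex tensors. By (F1), each set $\cW$ in Theorem~\ref{th:main} satisfies
\begin{equation}\label{eq:sandwich}
\{\val(\Phi):\Phi\text{ tight}\}\subseteq\cW\subseteq\cV .
\end{equation}
We also need the standard dual description of $\val$, in which $0^0=1$.

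\begin{lemma}\label{lem:dual}
We have $\val(\Phi)\le v$ if and only if there are probability vectors $\theta,(x_i),(y_j),(z_k)$ with $x_i^{\theta_1}y_j^{\theta_2}z_k^{\theta_3}\ge1/v$ for all $(i,j,k)\in\Phi$.
\end{lemma}
\begin{proof}
Given such vectors, Gibbs' inequality yields $\sum_\ell\theta_\ell H(P_\ell)\le-\mathbb E_P\log(x_i^{\theta_1}y_j^{\theta_2}z_k^{\theta_3})\le\log v$ for every $P$. Conversely, minimax gives $\theta$ with $\max_P\sum_\ell\theta_\ell H(P_\ell)=\log\val(\Phi)$. Take the marginals of a maximizer. The derivative towards the point mass at $(i,j,k)$ is nonpositive, which gives the inequality.
\end{proof}

\section{Level graphs and the upper bound on the number of values}\label{sec:upper}

In this section we prove Theorem~\ref{th:upper}. We attach to each value a graph that determines it, bound the ranks of three slices, and then count the graphs. Throughout, $c$ is large and $v\in\cV\cap[c-1,c-\delta]$ is not an integer.

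\subsection{Critical tensors and their level graphs}

The first step is a standard stationarity argument of Kempf--Ness type.

\begin{lemma}\label{lem:critical}
There are a probability vector $\theta$ and a concise unit tensor $\psi\in\CC^{n_1}\otimes\CC^{n_2}\otimes\CC^{n_3}$, with $c\le n_1\le c^3$ and reduced density matrices $\diag(x_i)$, $\diag(y_j)$, $\diag(z_k)$, such that:
\begin{enumerate}
\item[\upshape(i)] $H(\rho_\ell)\ge\log v$ for all $\ell$, with equality if $\theta_\ell>0$;
\item[\upshape(ii)] $x_i^{\theta_1}y_j^{\theta_2}z_k^{\theta_3}=1/v$ whenever $\psi_{ijk}\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\aSR(T)=v$. Take $\theta$ attaining the outer minimum and $\psi$ attaining the outer maximum in (F2). Then (i) holds, and $\psi$ maximizes $\sum_\ell\theta_\ell H(\rho_\ell)$ among unit vectors in its orbit closure. Shrink the three spaces to make $\psi$ concise, and order them so that $n_1$ is smallest. We have $\aQ(\psi)\le\aSR(\psi)\le v$, so $n_1\le c^3$ by (F3). By (i), $n_1\ge v>c-1$.

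Let $A=\sum_\ell\theta_\ell\log\rho_\ell$, where the $\ell$th term acts on leg $\ell$. The unit vectors $\psi(s)=e^{sA}\psi/\|e^{sA}\psi\|$ lie in the orbit of $\psi$. At $s=0$ the derivative of $\sum_\ell\theta_\ell H(\rho_\ell)$ along this curve is
\[
-\frac{d}{ds}\langle\psi(s),A\psi(s)\rangle=-2\bigl(\|A\psi\|^2-\langle\psi,A\psi\rangle^2\bigr).
\]
It vanishes, so $\psi$ is an eigenvector of $A$, with eigenvalue $\langle\psi,A\psi\rangle=-\log v$. In eigenbases of the $\rho_\ell$ this is (ii).
\end{proof}

Fix such $\psi$ and $\theta$, with $x_1\ge x_2\ge\cdots$. Put $\eps=\theta_2+\theta_3$. If $\eps=0$, then (ii) gives $v=n_1$, so $\eps>0$. Define $r_1\ge r_2\ge\cdots$ by $r_i^\eps=vx_i^{\theta_1}$. Then
\begin{equation}\label{eq:edge}
y_j^{\theta_2}z_k^{\theta_3}=r_i^{-\eps}\qquad\text{whenever }\psi_{ijk}\ne0 .
\end{equation}

\begin{definition}
A \emph{row level} is a maximal set of rows on which $y_j^{\theta_2}$ is constant. Column levels are defined in the same way by $z_k^{\theta_3}$. The \emph{level graph} has the levels as vertices, each marked with its size. It has an edge of colour $i$ between a row level $J$ and a column level $K$ if the $J\times K$ block of the slice $\psi_i$ is nonzero.
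\end{definition}

By \eqref{eq:edge}, the edges of each colour form a matching. Conciseness excludes isolated vertices.

\begin{lemma}\label{lem:determines}
The isomorphism class of the level graph determines $v$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the union of the sets $\{i\}\times J\times K$ over all edges. The distribution $|\psi_{ijk}|^2$ shows that $\val(\Phi)\ge v$. Equation (ii) holds on all of $\Phi$, so $\val(\Phi)\le v$ by Lemma~\ref{lem:dual}.
\end{proof}

The slices $\psi_i$ are pairwise orthogonal, with squared Frobenius norms $x_i$. Let $E_i=H(\psi_i\psi_i^*/x_i)$.

\begin{lemma}\label{lem:slices}
We have $1\le\rank\psi_i\le r_i$ and $E_i\ge\log(x_ir_i)$. Moreover $n_2,n_3\le n_1r_1\le\exp(c^4)$.
\end{lemma}
\begin{proof}
The matrix $\psi_i$ has $\rank\psi_i$ nonzero entries in distinct rows and columns. At each of them, \eqref{eq:edge} and the AM--GM inequality give $1/r_i\le(\theta_2y_j+\theta_3z_k)/\eps$. Summing gives $\rank\psi_i\le r_i$.

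Since colour $i$ is a matching, the operator norm of $\psi_i$ is attained on one block $B$. We have $\sum_i\psi_i\psi_i^*=\diag(y_j)$ and $\sum_i\psi_i^*\psi_i=\diag(z_k)$. So for $(j,k)$ in that block, $\|B\|^2\le y_j$ if $\theta_2>0$, and $\|B\|^2\le z_k$ if $\theta_3>0$. Hence $\|B\|^2\le1/r_i$ by \eqref{eq:edge}, and the bound on $E_i$ follows.

By concavity, $H(\rho_2)$ and $H(\rho_3)$ are at least $x_1E_1$. One of them equals $\log v$, and $x_1\ge1/n_1$. Thus $\log r_1\le n_1\log v+\log n_1$. Finally, conciseness gives $n_2,n_3\le\sum_i\rank\psi_i$.
\end{proof}

\subsection{Upper bound on the ranks of three slices}

Call $(\psi,\theta)$ \emph{interior} if $\theta_2,\theta_3>0$ and $r_1>e^c$. Then also $\theta_1>0$, because otherwise $r_1=v$. Put $R=(r_1r_2r_3)^{1/3}$.

\begin{lemma}\label{lem:three}
In the interior case, $R\le c^{(\kappa(\delta)+o(1))c}$.
\end{lemma}
\begin{proof}
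All three entropies equal $\log v$. Put $\gamma=\eps/\theta_1$ and $t_i=vx_i=(r_i/v)^\gamma$. Then
\begin{equation}\label{eq:moments}
\sum_it_i=v,\qquad\sum_it_i\log t_i=0,\qquad\sum_ix_i\log r_i=\log v .
\end{equation}
From $t_1\le v$ and $r_1>e^c$ we get $\gamma=O(\log c/c)$. Hence $t_i\ge v^{-\gamma}\ge1/2$, so $x_i\ge1/(2c)$ and $n_1\le2c$. Let $B=\{i:\log r_i\ge\log^2c\}$ and $q=\sum_{i\in B}x_i$. By \eqref{eq:moments}, $q\le1/\log c$.

The reduced state of $\psi$ on legs $2$ and $3$ is the mixture of the orthonormal vectors $\psi_i/\sqrt{x_i}$ with weights $x_i$. Collect the terms with $i\notin B$ into one state of weight $1-q$. Concavity of entropy, and subadditivity for this last state, give
\begin{align*}
2\log v=H(\rho_2)+H(\rho_3)&\ge2\sum_{i\in B}x_iE_i+\sum_{i\notin B}x_i\log\frac{1-q}{x_i}\\
&\ge2\sum_{i\in B}x_i\log r_i+\log v-3q\log(2c)-q .
\end{align*}
The last two terms are $O(1)$, and therefore
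\begin{equation}\label{eq:half}
\sum_{i\in B}t_i\log(r_i/v)\le\tfrac12c\log c+O(c).
\end{equation}

Next, \eqref{eq:moments} gives $\sum_i\varphi(t_i)=n_1-v\ge\delta$. For $i\notin B$ we have $|\log t_i|=O(\log^3c/c)$, so these indices contribute $O(\log^6c/c)$ in total. Hence $\sum_{i\in B}\varphi(t_i)\ge3\varphi(\tau)$ for some $\tau\ge1$ with $\tau=\tau(\delta)-o(1)$. Let $B_0=B\cap\{1,2,3\}$. We have $t_i\ge1$ on $B$, and $t-1+\varphi(\tau)\ge\tau\log t$ for all $t>0$. Thus
\[
\sum_{i\in B}t_i\log t_i=\sum_{i\in B}\bigl(\varphi(t_i)+t_i-1\bigr)\ge3\varphi(\tau)+\sum_{i\in B_0}(t_i-1)\ge\tau\sum_{i\in B_0}\log t_i .
\]
Divide by $\gamma$ and apply \eqref{eq:half}. Indices outside $B$ have $\log r_i<\log^2c$, so we obtain
\[
\log(r_1r_2r_3)\le(1+o(1))\frac{c\log c}{2\tau(\delta)} .\qedhere
\]
\end{proof}

\subsection{Counting level graphs}

The level graph may have far more than $R$ vertices. Most of it, however, involves only two slices, and a pair of matrices has a normal form.

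\begin{lemma}\label{lem:compress}
In the interior case, the level graph is specified, under a fixed encoding, by $O(cR)$ nonnegative integers of size $O(\exp(c^4))$.
\end{lemma}
\begin{proof}
Call a level \emph{special} if it meets an edge of colour $i\ge3$. As $n_1\le2c$, there are at most $\sum_{i\ge3}\rank\psi_i\le2cr_3$ such edges, and at most $4cr_3$ special levels. We list these edges individually. It remains to encode the levels, their sizes, and the edges of colours $1$ and $2$.

\emph{Case 1: $r_1=r_2$.} By \eqref{eq:edge}, each level has at most one neighbour in colours $1$ and $2$. So all but $8cr_3$ levels lie in connected components that consist of two non-special levels $J,K$. The squared norm of $\psi$ on such a component is $|J|y_J=|K|z_K$. Together with \eqref{eq:edge}, this shows that $(|J|,|K|)$ determines $(y_J,z_K)$. Different components therefore give different pairs $(|J|,|K|)$.

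By conciseness, the non-special levels contain at most $2r_1$ rows and at most $2r_1$ columns. Since $m$ distinct pairs of positive integers have total sum $\Omega(m^{3/2})$, there are $O(r_1^{2/3})=O(R)$ such components. The graph thus has $O(cR)$ vertices and edges, and we list them all.

\emph{Case 2: $r_1>r_2$.} Starting from a row level, an edge of colour $1$ followed by an edge of colour $2$ multiplies $y^{\theta_2}$ by $(r_1/r_2)^\eps>1$. So these two colours contain no cycle, and they partition the levels into paths, possibly of length zero. The blocks of $\psi_1$ and $\psi_2$ form a representation of a union of quivers of type $A$. By Gabriel's theorem \cite{Gab} it is a direct sum of interval representations. Each of these has a one-dimensional space at every vertex of a subpath $I$, and isomorphisms along the edges of $I$. We bound the number of distinct intervals $I$ that occur.

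Suppose $I$ contains no special level. Let $\pi$ and $\pi'$ be the projections of $\CC^{n_2}$ and $\CC^{n_3}$ onto a summand with interval $I$, along the other summands. They preserve levels, and $\pi\psi_i=\psi_i\pi'$ for every $i$, both sides being zero for $i\ge3$. Hence $\tr(\pi\sum_i\psi_i\psi_i^*)=\tr(\pi'\sum_i\psi_i^*\psi_i)$, that is,
\begin{equation}\label{eq:balance}
\sum_{\text{row levels }J\in I}y_J=\sum_{\text{column levels }K\in I}z_K .
\end{equation}
Consider two such intervals with the same length, the same kind of first vertex and the same first colour. By \eqref{eq:edge}, their $y$-values differ by a common factor $\beta$, and their $z$-values by $\beta^{-\theta_2/\theta_3}$. Then \eqref{eq:balance} forces $\beta=1$, so the intervals coincide. Thus each length occurs for at most four intervals without special levels.

Put $\ell=(r_2/r_3)^{1/3}\ge1$. Among the occurring intervals with at most $\ell$ edges, $O(\ell)$ contain no special level, and $O(cr_3\ell^2)$ contain one. Each longer interval contributes at least $\ell/3$ to $\rank\psi_2\le r_2$. The number of distinct intervals is therefore
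\[
O(cr_3\ell^2+r_2/\ell)=O\bigl(c\,r_2^{2/3}r_3^{1/3}\bigr)=O(cR).
\]
Every path contains one of them, so there are $O(cR)$ paths. Record the length, kind of first vertex and first colour of each path. Name each level by its path and its position there. Record the endpoints and the multiplicity of each distinct interval. The size of a level is the total multiplicity of the intervals through it, so these data determine the graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{lem:determines} it is enough to count level graphs. If $r_1\le e^c$, then $n_2,n_3\le c^3e^c$, which leaves at most $\exp(e^{3c})$ graphs. If $\theta_2\theta_3=0$, then one side has a single level. The graph then has at most $n_1$ edges, which leaves $\exp(c^{O(1)})$ graphs by Lemma~\ref{lem:slices}. In the interior case, Lemmas~\ref{lem:three} and~\ref{lem:compress} leave at most $\exp(O(c^5)\,c^{(\kappa(\delta)+o(1))c})$ graphs.
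\end{proof}

\section{Staircases and approximation by tight tensors}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. We build tight sets with three colours whose contribution to $\val$ is governed by three real numbers. We then show that these numbers can be prescribed with exponential precision.

\subsection{Networks and staircases}

Fix a large integer $p$. It is an absolute constant, chosen in Step 1 below. Put
\[
\lambda=(1-1/p)^2,\qquad\mu=(1+1/p)^2,\qquad(w_0,w_1,w_2)=(1,\lambda,\mu).
\]
We view a triple $(i,j,k)$ as an edge of colour $i$ between row $j$ and column $k$.

\begin{definition}
A \emph{network} is a tight set $\Psi$ with colours $0,1,2$, together with positive weights on its rows and columns and a nonnegative \emph{flow} on its edges, such that:
\begin{enumerate}
\item[(N1)] the weights at the two ends of an edge of colour $i$ have product $w_i$;
\item[(N2)] the total flow at each row or column equals its weight;
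\item[(N3)] the row weights and the column weights form the same multiset.
\end{enumerate}
Its \emph{load} is $L=(L_0,L_1,L_2)$, where $L_i$ is the total flow of colour $i$.
\end{definition}

\begin{lemma}\label{lem:load}
There is a constant $C$ such that, for every integer $n\ge1$ and every $L^*\in[Cn,\infty)^3$, some network has $\|L-L^*\|_\infty\le C2^{-n}$.
\end{lemma}

We use two building blocks. The first is a single edge of colour $i$, with both weights and the flow equal to $\sqrt{w_i}$.

The second is a \emph{staircase}. (Its slices are the identity and the two operators of a string module.) For $u\in\ZZ^2$ put $\alpha(u)=\lambda^{u_1}\mu^{u_2}$. Take a lattice path $0=u^0,u^1,\dots,u^m$ with steps $e_1$ or $e_2$, and extend it by $u^{-j}=-u^j$. For $|j|\le m$ create a row $j$ of weight $\alpha(u^j)$ and a column $j$ of weight $\alpha(u^j)^{-1}$. The edges are $(0,j,j)$ for all $j$, and $(i,j,j-1)$ whenever $u^j-u^{j-1}=e_i$. Then (N1) and (N3) hold. Put
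\[
d(u)=\alpha(u)-\alpha(u)^{-1},\qquad D_j=\sum_{l\ge j}d(u^l).
\]
We have $D_{1-j}=D_j$ and $D_{-m}=D_{m+1}=0$. Give $(i,j,j-1)$ the flow $D_j$, and give $(0,j,j)$ the flow $\alpha(u^j)-D_j=\alpha(u^j)^{-1}-D_{j+1}$. This satisfies (N2). The flow is nonnegative provided that
\begin{equation}\label{eq:admissible}
\tfrac12\le\alpha(u^j)\le2\quad\text{and}\quad0\le D_j\le\tfrac12\qquad(1\le j\le m).
\end{equation}
We express loads in the coordinates $\hat L=(L_0+L_1+L_2,\,L_1/2,\,L_2/2)$. Summation by parts gives $L_i=\sum_lu^l_i\,d(u^l)$ for $i=1,2$, and so
\begin{equation}\label{eq:V}
\hat L=(1,0,0)+\sum_{l=1}^mV(u^l),\qquad V(u)=\alpha(u)\,(1,u_1,u_2)+\alpha(u)^{-1}(1,-u_1,-u_2).
\end{equation}

A staircase is tight: label the colours by $0,-e_1,-e_2$, row $j$ by $u^j$, and column $j$ by $-u^j$. A single edge has a labelling with the same colour labels. Translating row and column labels in opposite directions preserves a labelling. So any union of building blocks on disjoint rows and columns is tight. It is a network if its staircases satisfy \eqref{eq:admissible}.

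\subsection{Networks with prescribed load}

The idea is to expand the desired load in a mixed-radix number system. The digits are the shapes of short pieces of staircases, and we choose them starting with the largest denominators.

\begin{proof}[Proof of Lemma~\ref{lem:load}]
\emph{Step 1: segments.} Put $b^0=0$. Let $b^k=b^{k-1}+(10,10)$ if this makes $\alpha(b^k)\ge1$, and $b^k=b^{k-1}+(10,11)$ otherwise. For large $p$ we have $\mu^{-1}\le(\lambda\mu)^{10}<1$, and so $1\le\alpha(b^k)\le\mu$ for all $k$. A \emph{$k$-segment} is the set of sites, other than $b^{k-1}$, of a lattice path from $b^{k-1}$ to $b^k$. The \emph{upper} segment takes all its steps $e_2$ first, and the \emph{lower} segment takes all its steps $e_1$ first. Each of our paths consists of one $k$-segment for each $k\le n$, followed by a \emph{tail} of $50$ steps $e_2$.

Measure $d$ in units of $4/p$. For $0\le s_1,s_2\le50$ we then have
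\[
d(b^k+s)=\xi_k+s_2-s_1+O(1/p),\qquad\xi_k=\tfrac p2\log\alpha(b^k)\in[0,1].
\]
Up to $O(1/p)$, the sum of $d$ over an upper segment lies in $[100,142]$, over a lower segment in $[-100,-78]$, and over the tail in $[1275,1325]$. Every segment lies between the upper and the lower one. We can therefore fix $p$ so large that:
\begin{itemize}
\item the sum of $d$ over any subset of a segment has absolute value at most $150$;
\item upper segments have sum at least $75$, and lower segments have sum at most $-75$;
\item $d$ is positive on the tail, and its sum $D^*$ there lies in $[1200,1400]$;
\item $2000$ units are at most $1/2$, and $\frac12\le\alpha\le2$ at all sites.
\end{itemize}

\emph{Step 2: keeping the flow nonnegative.} We choose the segments of a path in the order $k=n,\dots,1$. Let $D$ be the sum of $d$ over the tail and the segments chosen so far. To \emph{steer} is to choose the upper segment if $D<D^*$, and the lower segment otherwise. Steering replaces $|D-D^*|$ by at most $\max\{|D-D^*|-75,\,150\}$. An arbitrary choice increases it by at most $150$.

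Suppose that we steer at all stages $k$ outside one residue class modulo $3$. Then $|D-D^*|\le150$ before each arbitrary choice, and $|D-D^*|\le300$ after every stage. Each $D_j$ with $j\ge1$ is thus either a sum over part of the tail or within $450$ units of $D^*$. So \eqref{eq:admissible} holds, whatever the arbitrary choices are.

\emph{Step 3: lattices.} Let $M_0\subseteq(2p)^{-1}\ZZ^3$ be the rank-three lattice generated by the vectors $\hat L$ of the three single edges. For a segment $\sigma$ put $V(\sigma)=\sum_{u\in\sigma}V(u)$. Let $M_k$ be generated by $M_{k-1}$ and the differences $V(\sigma)-V(\sigma')$ of $k$-segments. Let $N_k$ be the product of the numerator and the denominator of
\[
\alpha(b)=\frac{(p-1)^{2b_1}(p+1)^{2b_2}}{p^{2(b_1+b_2)}},\qquad b=b^k .
\]
This fraction is in lowest terms, so
\[
\Lambda_k:=\alpha(b^k)\ZZ^3+\alpha(b^k)^{-1}\ZZ^3=N_k^{-1}\ZZ^3 .
\]
The ratios $N_k/N_{k-1}$ are bounded integers, and $N_k\ge2^k$. We claim that, for a positive integer $C_0$ depending only on $p$,
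\begin{equation}\label{eq:lattice}
C_0\Lambda_{k-1}\subseteq M_k\subseteq\Lambda_k\qquad(k\ge1).
\end{equation}
The second inclusion holds because $2p\mid N_1$ and $V(u)\in\Lambda_k$ for $0\le u\le b^k$.

For the first, put $b=b^{k-1}$. Comparing two segments that differ at one corner shows that $V(b+s+e_1)-V(b+s+e_2)\in M_k$ for $s\in\{0,1,2,3\}^2$. Let $g\in\ZZ[X,Y]$ have degree at most three in each variable, and write $f=(X-Y)g=\sum_sf_sX^{s_1}Y^{s_2}$. Then $M_k$ contains
\[
\sum_sf_sV(b+s)=\alpha(b)\,U_+Jf(\lambda,\mu)+\alpha(b)^{-1}\,U_-Jf(\lambda^{-1},\mu^{-1}).
\]
Here $Jf=(f,X\partial_Xf,Y\partial_Yf)$, and $U_\pm\in\mathrm{GL}_3(\ZZ)$ are given by
\[
U_\pm(a_0,a_1,a_2)=\bigl(a_0,\pm(a_1+b_1a_0),\pm(a_2+b_2a_0)\bigr).
\]
The linear map $g\mapsto(Jf(\lambda,\mu),Jf(\lambda^{-1},\mu^{-1}))$ does not depend on $k$. On rational polynomials it is onto $\QQ^6$. Indeed, $g=(X-\lambda^{-1})^2g_1$ with $\deg g_1\le1$ makes the second component zero and the first arbitrary, because $(X-Y)(X-\lambda^{-1})^2$ does not vanish at $(\lambda,\mu)$. The factor $(X-\lambda)^2$ does the opposite. So the image of the integer polynomials contains some $C_0\ZZ^6$, which proves \eqref{eq:lattice}.

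By \eqref{eq:lattice}, and since $M_0$ has rank three, the groups $M_k/M_{k-1}$ have order at most a constant $K$. Fix a reference $k$-segment $\sigma_k$. The vectors $V(\sigma)-V(\sigma_k)$ include zero and generate $M_k/M_{k-1}$. Their iterated sumsets grow strictly until they fill this group. Hence every class is a sum of exactly $K$ of them.

\emph{Step 4: choosing the digits.} We use $3K$ staircases, in three groups of $K$. Let $\omega_0$ be the sum of their vectors \eqref{eq:V} when all segments are reference segments. By \eqref{eq:lattice} there is $\omega\in M_n$ such that the vector $L'$ defined by $\hat L'=\omega_0+\omega$ is within $O(2^{-n})$ of $L^*$.

Define the \emph{remainder} as $\omega$ minus the sum of $V(\sigma)-V(\sigma_k)$ over all segments chosen so far. Suppose that it lies in $M_k$ before stage $k$, as it does for $k=n$. At stage $k$, the two groups not numbered $k\bmod3$ steer, which keeps the remainder in $M_k$. By Step 3, the $K$ segments of the third group can then be chosen to move it into $M_{k-1}$.

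At the end all staircases satisfy \eqref{eq:admissible}, by Step 2, and the remainder lies in $M_0$. So their total load $L''$ satisfies $L'_i-L''_i=m_i\sqrt{w_i}$ with $m_i\in\ZZ$. The staircases have $O(n)$ rows of weight at most $2$, so $L''_i=O(n)$. If $C$ is large enough, $L^*_i\ge Cn$ forces $m_i\ge0$. Adding $m_i$ single edges of colour $i$ gives a network of load $L'$.
\end{proof}

\subsection{From networks to values}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $c-3=2h+a$ with $a\in\{0,1\}$.

\emph{Choice of parameters.} For $0\le\eps\le100/(h\log h)$ put $\gamma=\eps/(1-\eps)$. Define $R\ge2$ and $t_0,t_1,t_2\ge1$ by
\begin{equation}\label{eq:R}
t_i=(R/\sqrt{w_i})^\gamma,\qquad\sum_{i=0}^2t_i\log(R/\sqrt{w_i})=(1-\eps)h^{1-\eps/2}\log h .
\end{equation}
The sum is strictly increasing and unbounded in $R$, and is $O(1)$ at $R=2$. So $R$ is unique and depends continuously on $\eps$. Multiplying by $\gamma$ gives
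\begin{equation}\label{eq:tlogt}
\sum_it_i\log t_i=\eps h^{1-\eps/2}\log h .
\end{equation}
Put $v=t_0+t_1+t_2+2h^{1-\eps/2}+a$, and write $\zeta=\eps h\log h\in[0,100]$ and $t=R^\gamma$. By \eqref{eq:tlogt} the $t_i$ are bounded, $t_i=t+o(1)$, and $3t\log t=\zeta+o(1)$. Also $2h^{1-\eps/2}=2h-\zeta+o(1)$. Therefore, uniformly in $\eps$,
\[
c-v=3\varphi(t)+o(1).
\]
We have $v=c$ at $\zeta=0$, and $v<c-1$ at $\zeta=100$. Fix $\eps$ with $v=c-\delta$. Then $t=\tau(\delta)+o(1)$, and \eqref{eq:R} gives
\[
\log R=(1+o(1))\frac{h\log h}{3t}=(\kappa(\delta)+o(1))\,c\log c .
\]

\emph{The tensor.} Apply Lemma~\ref{lem:load} with $L^*_i=Rt_i$ and $n=\lfloor R/C\rfloor$. This gives a network $\Psi$ whose load is within $\eta=\exp(-\Omega(R))$ of $L^*$. Put $t'_i=L_i/R=t_i+O(\eta/R)$. Let $\Phi$ be the union, on disjoint index sets, of
\[
\Psi,\qquad\{(i,1,i):i\in[h]\},\qquad\{(i,i,1):i\in[h]\},
\]
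and, if $a=1$, one further triple. Each part is tight, so $\Phi$ is tight. By (F1) it suffices to show that $\val(\Phi)=v+O(\eta)$.

Define a measure $m$ on $\Phi$. It is the flow divided by $R$ on $\Psi$, it is $h^{-\eps/2}$ on each of the next $2h$ triples, and it is $1$ on the further triple. Its total mass is $M=v+O(\eta)$. Let $m_1,m_2,m_3$ be its marginals. By (N1)--(N3),
\begin{align*}
\sum m_1\log m_1&=\sum_it'_i\log t'_i-\eps h^{1-\eps/2}\log h,\\
\sum m_2\log m_2=\sum m_3\log m_3&=-\sum_it'_i\log(R/\sqrt{w_i})+(1-\eps)h^{1-\eps/2}\log h .
\end{align*}
Both are $O(\eta)$, by \eqref{eq:tlogt} and \eqref{eq:R}. So every marginal of $m/M$ has entropy $\log M+O(\eta/M)$. Hence $\val(\Phi)\ge v-O(\eta)$.

For the reverse inequality, let $\bar m_1$ be $m_1$ with each $t'_i$ replaced by $t_i$. Its total mass is $v$. On every $(i,j,k)\in\Phi$ we have
\[
\bar m_1(i)^{1-\eps}\bigl(m_2(j)m_3(k)\bigr)^{\eps/2}=1 .
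\]
On $\Psi$ this reads $t_i^{1-\eps}(w_i/R^2)^{\eps/2}=1$, and on the next $2h$ triples it reads $h^{-\eps(1-\eps)/2}(h^{1-\eps})^{\eps/2}=1$. Lemma~\ref{lem:dual} with $\theta=(1-\eps,\eps/2,\eps/2)$ now gives $\val(\Phi)\le v^{1-\eps}M^\eps=v+O(\eta)$.
\end{proof}

\section{One large slice and the asymptotic subrank of narrow tensors}\label{sec:narrow}

Section~\ref{sec:upper} relies on (F2), for which no analogue is known for the asymptotic subrank of general tensors. For Theorem~\ref{th:finite} we bound the format instead, as is done in \cite{BCLSZ}. In place of the min-rank argument used there, we apply the standard technique of degenerating to a Borel-fixed subspace.

\begin{lemma}\label{lem:narrow}
Let $c\ge2$. Suppose that the slices of $T$ span a space of dimension at least $c$ that contains a matrix of rank at least $n=(c-1)^{c-1}+c$. Then $\aQ(T)\ge c$.
\end{lemma}
\begin{proof}
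By (F4) we may assume that the field is algebraically closed. Restrict to a $c$-dimensional space $\mathcal A$ of slices that contains the given matrix $A$. Compress to $n\times n$ matrices by generic maps on rows and columns. This makes $A$ invertible. It also preserves $\dim\mathcal A$, since some $c$ entries already detect all of $\mathcal A$, and $c\le n$. So we may assume that $A=I$.

Consider the closure, in the Grassmannian, of the orbit of $\mathcal A$ under conjugation. By Borel's fixed point theorem it contains a space $\mathcal B\ni I$ that is stable under conjugation by invertible upper triangular matrices. A basis of $\mathcal B$ gives the slices of a degeneration of $T$. The space $\mathcal B$ is spanned by diagonal matrices and matrix units $E_{ab}$, and it is closed under commutators with $E_{ab}$ for $a<b$.

If $E_{ab}\in\mathcal B$ with $a<b$, then $E_{a'b'}\in\mathcal B$ for all $a'\le a$ and $b'\ge b$. For $b=a+1$ this would give at least $n-1\ge c$ matrix units besides $I$, which is too many. So $\mathcal B$ contains no $E_{a,a+1}$. It therefore contains no non-scalar diagonal matrix. Nor does it contain $E_{ba}$ with $a<b$, since $[E_{ab},E_{ba}]$ is diagonal and non-scalar for $n\ge3$.

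Thus $\mathcal B$ is spanned by $I$ and $c-1$ matrix units that form a Young diagram in the upper right corner. The resulting support is tight: label row $a$ by $e_a$, column $b$ by $-e_b$, the slice $E_{ab}$ by $e_b-e_a$, and $I$ by $0$. The diagram meets at most $c$ rows and columns in total. So at least $r=(c-1)^{c-1}$ diagonal positions avoid them. Put mass $1/c$ on each cell of the diagram, and spread mass $1/c$ evenly over $r$ such positions. The first marginal is uniform, and the other two have entropy at least
\begin{equation}\label{eq:threshold}
\frac1c\log(cr)+\frac{c-1}c\log\frac c{c-1},
\end{equation}
which equals $\log c$. Now apply (F1) and (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:narrow}]
A concise tensor with $c$ slices has a slice of rank at least $\max\{n_2,n_3\}/c$. So Lemma~\ref{lem:narrow} gives the upper bound.

For the lower bound let $r=(c-1)^{c-1}-1$. Take the direct sum of $\sum_{j\le r}e_1\otimes e_j\otimes e_j$ and $\sum_{i<c}e_i\otimes e_1\otimes e_i$. It is tight and concise, of format $c\times(r+1)\times(r+c-1)$. If a distribution on its support has uniform first marginal, then its second marginal has entropy at most \eqref{eq:threshold}, which is now less than $\log c$. By (F1) the asymptotic subrank is less than $c$.
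\end{proof}

\section{Counting the values of asymptotic tensor ranks}\label{sec:count}

We now combine the previous three sections.

\subsection{Asymptotic subrank and asymptotic slice rank}

\begin{proof}[Proof of Corollary~\ref{cor:local} and Theorem~\ref{th:main}]
We use only \eqref{eq:sandwich}, so that Theorems~\ref{th:upper} and~\ref{th:lower} both apply to $\cW$. The first gives the upper bound on $|\cW\cap[c-\delta',c-\delta]|$. Fix $\delta''\in(\delta,\delta']$. By the second, every point of $[c-\delta'',c-\delta]$ is within $\exp(-c^{(\kappa(\delta'')-o(1))c})$ of $\cW$. So this interval contains at least $\exp(c^{(\kappa(\delta'')-o(1))c})$ values. Letting $\delta''$ decrease to $\delta$ gives the lower bound.

Since $\kappa\ge\kappa(1)$, Theorem~\ref{th:lower} bounds every gap in $[c-1,c]$ by $\exp(-c^{(\kappa(1)-o(1))c})$. For fixed $\delta<1$, Theorem~\ref{th:upper} and the pigeonhole principle give a gap of length at least $\exp(-c^{(\kappa(\delta)+o(1))c})$. Letting $\delta$ increase to $1$ completes the corollary.

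For Theorem~\ref{th:main}, take $\delta=0$ and $\delta'=1$. The interval with $c=\lfloor x\rfloor$ gives the lower bound. Summing over $c\le\lceil x\rceil$ gives the upper bound. (Bounded $c$ contribute finitely many values by \cite[Theorem 1.4]{BCLSZ}.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
The set $\cW$ contains $\val(\Phi)$ for every tight $\Phi$, which gives the lower bound.

Let $v\in\cW\cap[0,x]$ be a non-integer. It is attained by a concise tensor $T$ with coefficients in $S$, and we may assume that $n_1$ is its smallest dimension. Then $n_1\le x^3$ by (F3). Put $c=\lfloor v\rfloor+1$. Then $2\le c\le n_1$ and $\aQ(T)\le v<c$. By Lemma~\ref{lem:narrow}, every slice has rank at most $x^x+x+1$. Conciseness gives $n_2,n_3\le x^{x+O(1)}$. The number of tensors of such formats with coefficients in $S$ is at most $|S|^{x^{2x+O(1)}}$.
\end{proof}

\subsection{Asymptotic slice rank in positive characteristic}

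For a nonzero tensor $T$ over any field, let $\val_{\min}(T)$ be the minimum of $\val(\supp T)$ over all choices of bases over the algebraic closure. Sakabe, Do\u{g}an and Walter proved that $\aSR=\val_{\min}$ over $\CC$ \cite[Theorem I.5 and Proposition V.17]{SDW}.

The same identity holds over $\FF_p$ for every prime $p$. Indeed, let $T'$ be a lift of $T$ to $\ZZ_p$. Yan and Gan \cite[Theorem 1.2, with $q_N=1$]{YG} show that the least slice rank over $\QQ_p$ of a tensor congruent to $T'^{\,\boxtimes N}$ modulo $p$ is $\val_{\min}(T)^Ne^{o(N)}$. This least slice rank is $\mathrm{SR}(T^{\boxtimes N})$, because slice decompositions lift and slice rank does not increase under reduction. They credit this case of their theorem to Barez \cite{Barez}.

\begin{corollary}\label{cor:prime}
The conclusions of Theorem~\ref{th:main} and Corollary~\ref{cor:local} hold for the asymptotic slice rank over any field for which $\aSR=\val_{\min}$. In particular they hold over every prime field $\FF_p$.
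\end{corollary}
\begin{proof}
To obtain \eqref{eq:sandwich}, we show that $\val_{\min}(T)\in\cV$ for every nonzero $T$. Choose bases with $\val_{\min}(T)=\val(\Phi)$, where $\Phi=\supp T$. Let $G$ be a complex tensor with support $\Phi$ whose nonzero entries are algebraically independent. Put $u=\val_{\min}(G)\in\cV$. Clearly $u\le\val(\Phi)$.

Apply Lemma~\ref{lem:dual} to the support of $G$ in optimal bases. Let $\Psi$ be the set of all triples that satisfy the resulting inequality, so that $\val(\Psi)\le u$. After sorting the weights, $\Psi$ is downward closed. Being supported in $\Psi$ is therefore a closed condition on a tensor together with three complete flags. Flag schemes are proper over $\ZZ$. So the tensors that satisfy this condition for some flags form a closed subset of affine space over $\ZZ$. This subset contains $G$, which lies over the generic point of $\mathbb A^\Phi_\ZZ$. Hence it contains $T$. Thus $\val_{\min}(T)\le u$, and equality holds.
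\end{proof}

\end{document}
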